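# Data-driven input reconstruction with intermittently known inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies data-driven unknown input estimators (UIEs) whose estimate is overwritten by the true input whenever the latter is known. The plant is minimal and left invertible, and the offline data are noise-free and persistently exciting. For every periodic schedule of known input entries, a stable open-loop UIE with fixed coefficients and a long enough window is shown to exist if and only if any estimator at all can recover the input. Its convergence rate can be made arbitrarily close to the best possible one, and the plant need not be minimum phase. If the known entries form one block per period, the UIE can also be made to tolerate any further known entries. This fails for general schedules: for an explicit third-order plant, stable open-loop UIEs exist, yet each is destabilized by revealing more true inputs. For a scalar input revealed independently at random, the exact mean-square threshold is given.

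## I. INTRODUCTION

An unknown input is often known part of the time. A building is empty at night, a machine idles between jobs, and a headcount is taken now and then. The simplest way to use such information is to write the known value over the estimate and let the estimator continue. This operation, called *insertion* below, requires no change of gains and no knowledge of when the next value will arrive.

Shi, Lian and Jones [1] construct UIEs from historical data by Willems' fundamental lemma [2]. Their open-loop UIE (op-UIE) is a fixed recursion selected by a generalized inverse of a Hankel matrix. In their occupancy experiment the estimate is forced to zero outside office hours, but this step is not part of their stability analysis. This raises the question studied here: **for which schedules of known inputs can the generalized inverse be chosen so that the op-UIE with insertion converges?**

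Several cases are understood. If a whole window of past inputs is known, reconstruction is exact [3]. If no input is known, the data-driven estimator of Breukelman et al. [4] converges exactly when all invariant zeros are stable. Prior knowledge that the signals themselves are periodic is exploited in [5]. The closest work is that of Albertos, Sanchis and Sala [6] on output prediction. They insert scarce measurements into a scalar difference equation, analyze convergence for dual-rate sampling, and shape the error dynamics by raising the model order. For a general periodic schedule, the standard tool is an observer with periodic gains, which exists under detectability [7]. An op-UIE has less freedom, since one set of coefficients must serve every phase of the period.

This work shows that the restriction costs nothing in existence or in achievable rate, for any number of inputs and any periodic schedule (Theorem 1). The proof follows the approximate-and-glue pattern of Oka theory [8], [9], although no Oka principle is invoked. It is an existence proof and gives no bound on the window. For block schedules we give a design by linear equations that also tolerates additional insertions (Theorem 2). No design with that tolerance can cover all schedules (Theorem 3). Under random schedules, fixed coefficients do have a cost (Theorem 4).

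In the following, Section II reviews the op-UIE and states the problem. Periodic, additional and random insertions are treated in Sections III, IV and V. Section VI gives examples, and Section VII concludes.

**Notations:** $X^+$ is the Moore–Penrose inverse of $X$, $X^*$ its conjugate transpose, and $X^g=\{G\mid XGX=X\}$. The vector $s_{i:j}$ stacks $s_i,\dots,s_j$. The delay operator is $(\tau s)_t=s_{t-1}$. A function $q$ of a complex variable is called *real* if $q(\bar\zeta)=\overline{q(\zeta)}$ entrywise. Its *symmetrization* is $\frac12\big(q(\zeta)+\overline{q(\bar\zeta)}\big)$.

## II. PRELIMINARIES

Consider the system

$$x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t,\tag{1}$$

with $x_t\in\mathbb R^{n_x}$ and $u_t\in\mathbb R^m$. Let $N$ be the window length, denoted by $N_{init}$ in [1].

**Assumption 1.** System (1) is minimal and left invertible, and $N_{est}$ is such that $x_0=0$ and $y_{0:N_{est}-1}=0$ imply $u_0=0$.

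**Assumption 2.** The window satisfies $N\ge n_x$. The offline data are noise-free, and their input is persistently exciting of order $N+N_{est}+n_x$.

Both assumptions are in force throughout, the second for whichever window is used. Form the input and output Hankel matrices of depth $N+N_{est}$. Let $Y$ be the output matrix, $U$ the first $N$ block rows of the input matrix, and $H_u$ its next block row. Put $H=[U^\top\ Y^\top]^\top$. By the fundamental lemma [2], the columns of the stacked Hankel matrices span exactly the trajectories of length $N+N_{est}$. Observability and Assumption 1 then give $\mathrm{Null}(H)\subseteq\mathrm{Null}(H_u)$.

By Assumption 1, there is a matrix $K_0$ such that $y_{t:t+N_{est}-1}=0$ implies $u_t=K_0x_t$. Restrict $A+BK_0$ and $K_0$ to the unobservable subspace of $(C+DK_0,\,A+BK_0)$, of dimension $n_z$, and call the restrictions $Z$ and $K$. These are the *zero dynamics*. The inputs compatible with zero output are the sequences $KZ^t\xi$, and the eigenvalues of $Z$ are the invariant zeros. The pair $(K,Z)$ is observable because $(C,A)$ is.

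Partition $G\in H^g$ as $[G_u\ G_y]$ according to $U$ and $Y$. The next lemma describes the freedom in $G$; see [4] for a related analysis of one particular estimator.

**Lemma 1.** Every $G\in H^g$ satisfies $H_uGH=H_u$. The matrices $H_uG_u$ are exactly the matrices $\Theta=[\Theta_N\ \cdots\ \Theta_1]$ with

$$KZ^N=\sum_{k=1}^N\Theta_kKZ^{N-k}.\tag{2}$$

*Proof.* The null space inclusion gives $H_u=H_uH^+H$, hence $H_uGH=H_u$. Conversely, suppose that $\Xi H=H_u$. As $H_u$ has full row rank,

$$G=H^++H_u^+(\Xi-H_uH^+)\tag{3}$$

satisfies $HGH=H$ and $H_uG=\Xi$.

A matrix $\Theta$ is therefore attainable if and only if $H_u-\Theta U$ vanishes on $\mathrm{Null}(Y)$. Equivalently, $u_N=\sum_k\Theta_ku_{N-k}$ on every zero-output trajectory of length $N+N_{est}$. On such a trajectory $u_t=K_0x_t$ for $0\le t\le N$. Since $N\ge n_x$, the state $x_0$ lies in the unobservable subspace above, so $u_t=KZ^t\xi$ for these $t$. Every $\xi$ occurs, which gives (2). ∎

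### A. Problem Statement and Inspiration

A *schedule* is a sequence of diagonal $m\times m$ matrices $\Gamma_t$ with entries in $\{0,1\}$, such that $\Gamma_tu_t$ is known. The op-UIE with insertion is

$$\hat u_t=\Gamma_tu_t+(I-\Gamma_t)H_uG\begin{bmatrix}\hat u_{t-N:t-1}\\ y_{t-N:t+N_{est}-1}\end{bmatrix},\qquad t\ge0.\tag{4}$$

For $\Gamma_t=0$, this is the op-UIE of [1]. By Lemma 1, the error $e_t=\hat u_t-u_t$ obeys

$$e_t=(I-\Gamma_t)\sum_{k=1}^N\Theta_ke_{t-k}.\tag{5}$$

The UIE is **stable** if $e_t\to0$ for every initial guess. For a $P$-periodic schedule, its **rate** is the $P$-th root of the spectral radius of the transition matrix of (5) over one period.

Given a $P$-periodic schedule, the part of the zero dynamics that is never seen is the $Z^P$-invariant subspace

$$\mathcal N=\{\xi\mid\Gamma_tKZ^t\xi=0\text{ for all }t\ge0\}.$$

Let $\rho_*$ be the $P$-th root of the spectral radius of $Z^P$ on $\mathcal N$, with $\rho_*=0$ if $\mathcal N=\{0\}$. The goal is to bring the rate of (4) down to $\rho_*$.

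The design freedom is conveniently expressed by polynomials. Choose $J$ such that $\bar Z=Z-JK$ is nilpotent, and put

$$p(\zeta)=I-\sum_{k=1}^{n_z}K\bar Z^{k-1}J\zeta^k,\qquad a(\zeta)=I-\sum_{k=1}^N\Theta_k\zeta^k .$$

**Lemma 2.** If $q$ is a real polynomial matrix with $q(0)=I$ and $N\ge\deg q+n_z$, then $a=qp$ satisfies (2). If a two-sided sequence satisfies $p(\tau)v=0$, then $\xi_t=\sum_{k=1}^{n_z}\bar Z^{k-1}Jv_{t-k}$ satisfies $v_t=K\xi_t$ and $\xi_{t+1}=Z\xi_t$.

*Proof.* Let $\xi_t=Z^t\xi$ and $v_t=K\xi_t$ for $t\ge0$. Iterating $\xi_{t+1}=\bar Z\xi_t+Jv_t$ gives $(p(\tau)v)_t=0$ for $t\ge n_z$. Hence $(a(\tau)v)_N=0$, which is (2). In the second claim, $p(\tau)v=0$ reads $v_t=K\xi_t$, and so $\xi_{t+1}=\bar Z\xi_t+Jv_t=Z\xi_t$. ∎

For $m=1$, we have $p(\zeta)=\det(I-\zeta Z)$. In this case (2) forces $p$ to divide $a$, because $(K,Z)$ is observable.

## III. DATA-DRIVEN OP-UIE WITH PERIODIC INSERTION

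The key idea of this section is that the characteristic polynomial of (5), although nonlinear in $q$, is affine in each single value of each entry of $q$. This allows its unwanted zeros to be removed one entry at a time.

Fix a $P$-periodic schedule with $\nu\ge1$ unknown entries per period. Let $E\in\mathbb R^{mP\times\nu}$ consist of the columns of the identity at the unknown positions of $u_{0:P-1}$.

### A. The characteristic polynomial

Let $S(w)$ be the $P\times P$ matrix with ones on the subdiagonal, $w$ in the upper right corner, and zeros elsewhere. With $\omega=e^{2\pi\mathrm i/P}$, write $S(1)=\sum_{j=0}^{P-1}\omega^j\Lambda_j$, where the $\Lambda_j$ are mutually orthogonal rank-one projections. Define

$$F_\zeta(Q_0,\dots,Q_{P-1})=\det\Big(E^\top\Big(\sum_j\Lambda_j\otimes Q_j\,p(\omega^j\zeta)\Big)E\Big).$$

For a matrix function $q$, put

$$f_q(w)=F_\zeta\big(q(\zeta),q(\omega\zeta),\dots,q(\omega^{P-1}\zeta)\big),\qquad\zeta^P=w.\tag{6}$$

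This is the usual frequency lifting of a periodic system [7].

**Lemma 3.**

1. $F_\zeta$ is homogeneous of degree $\nu$, and affine in each of its $Pm^2$ scalar variables.
2. The value (6) does not depend on the root $\zeta$. If $q$ is real, so is $f_q$. If $q(0)=I$, then $f_q(0)=1$.
3. For $a=qp$ as in Lemma 2, the nonzero eigenvalues of the one-period transition matrix of (5) are the reciprocals of the zeros of $f_q$.

*Proof.* Each scalar variable enters the determinant through a matrix of rank at most one, which gives item 1.

For $\zeta\ne0$, let $\Delta_\zeta=\mathrm{diag}(1,\zeta,\dots,\zeta^{P-1})$. Then

$$S(\zeta^P)=\Delta_\zeta^{-1}\,\zeta S(1)\,\Delta_\zeta.\tag{7}$$

Conjugation by $\Delta_\zeta\otimes I$ preserves principal minors. For $\zeta=\omega$, it permutes the $\Lambda_j$ cyclically. Together with $\bar\Lambda_j=\Lambda_{-j}$ and $\sum_j\Lambda_j=I$, this gives item 2.

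The number $1/w$ is an eigenvalue exactly when (5) has a nonzero two-sided solution with $e_{t-P}=we_t$. On such sequences, $\tau$ acts on $e_{0:P-1}$ as $S(w)\otimes I$. Equation (5) says that $e$ vanishes at the known positions and $a(\tau)e$ vanishes at the unknown ones. The condition is thus that $E^\top\big(I-\sum_kS(w)^k\otimes\Theta_k\big)E$ be singular. By (7), its determinant is $f_q(w)$. ∎

### B. Removal of the unstable zeros

Fix $R>0$ with $R\rho_*<1$, and put $r=R^P$ and $\mathbb D=\{|w|<r\}$. We look for $q$ such that $f_q$ has no zeros in $\mathbb D$. The real zeros are handled first.

For a real polynomial matrix $q^0$, let $g(\zeta)$ be the gradient of $F_\zeta$ with respect to $Q_0$, evaluated at $Q_j=q^0(\omega^j\zeta)$. Its entries $g_\alpha$, where $\alpha\in\{1,\dots,m\}^2$, are real polynomials. By the cyclic symmetry, the gradient with respect to $Q_j$ is $g(\omega^j\zeta)$.

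**Lemma 4.** There is a real polynomial matrix $q^0$ with $q^0(0)=I$ such that $f:=f_{q^0}$ is positive on $[-r,r]$, and every zero of $f$ in $\overline{\mathbb D}$ has a $P$-th root $\zeta$ with $g(\zeta)\ne0$.

*Proof.* Consider first the continuous real function $q(\zeta)=p(\zeta)^*$. With $\mathcal P=\sum_j\Lambda_j\otimes p(\omega^j\zeta)$, we have

$$f_q(\zeta^P)=\det\big((\mathcal PE)^*\mathcal PE\big)\ge0 .$$

Suppose that this vanishes for some $0<|\zeta|\le R$. By (7), a null vector of $\mathcal PE$ gives a nonzero sequence with $v_{t-P}=\zeta^Pv_t$, $\Gamma_tv_t=0$ and $p(\tau)v=0$. Lemma 2 then gives a nonzero $\xi_0$ in the complexification of $\mathcal N$ with $Z^P\xi_0=\zeta^{-P}\xi_0$. This contradicts $R\rho_*<1$. Hence $f_q>0$ on $\overline{\mathbb D}$. In particular, $F_\zeta$ is a nonzero polynomial for every $|\zeta|\le R$.

The star $\{\zeta\mid\zeta^P\in[-r,r]\}$ is compact, with empty interior and connected complement. By Mergelyan's theorem [10], $p^*$ is a uniform limit of polynomials on it. Symmetrize the approximants and adjust their constant terms to $I$. For some $d\ge2P$, the affine space $\mathcal Q$ of real polynomial matrices with degree at most $d$ and constant term $I$ then contains a nonempty open set on which $f_q>0$ on $[-r,r]$.

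Now fix $|\zeta|\le R$ with $\zeta^P\notin\mathbb R$. The nonzero polynomial $F_\zeta$ is affine in each variable, so it has no repeated factor. The common zeros of $F_\zeta$ and its full gradient therefore have complex codimension at least two.

The point $0$, the points $\omega^j\zeta$ and their conjugates are $2P+1$ distinct points. By interpolation, $q\mapsto(q(\omega^j\zeta))_j$ maps $\mathcal Q$ onto $\mathbb C^{Pm^2}$. The $q\in\mathcal Q$ that are mapped to a common zero thus form a set of real codimension at least four.

The union of these sets over the two real parameters of $\zeta$ is semialgebraic and has codimension at least two [11]. Choose $q^0$ in the open set above and outside this union. ∎

The next lemma removes the remaining zeros. It uses the theorem of Graves [12]: if a $C^1$ map $\Phi$ between Banach spaces has $\Phi(0)=0$ and a surjective derivative at $0$, then the image of every neighborhood of $0$ contains a neighborhood of $0$.

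**Lemma 5.** There is a real holomorphic matrix function $q$ on $|\zeta|<R$ such that $q(0)=I$ and $f_q$ has no zeros in $\mathbb D$.

*Proof.* Take $q^0$, $f$ and $g$ from Lemma 4. The distinct zeros $w_i$ of $f$ in $\overline{\mathbb D}$ form conjugate pairs. If there are none, take $q=q^0$.

*Step 1: channels.* For each $i$, choose a $P$-th root $\zeta_i$ of $w_i$ and an entry $\alpha_i$ with $g_{\alpha_i}(\zeta_i)\ne0$. Let $s_i$ be the branch of $w^{1/P}$ with $s_i(w_i)=\zeta_i$, defined on the open upper or lower half-plane containing $w_i$.

From the $w_i$ in the upper half-plane, draw parallel rays $\gamma_i$ pointing upwards. For a generic direction, $\gamma_i$ contains no other zero of $f$ and no zero of $g_{\alpha_i}\circ s_i$. In the lower half-plane, make the conjugate choices of roots and rays, with the same entries. Define

$$C_i=\{w\in\mathbb D\mid\mathrm{dist}(w,\gamma_i)\le\epsilon\},\qquad V_i=\{w\in\mathbb D\mid\mathrm{dist}(w,\gamma_i)<3\epsilon\}.$$

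For small $\epsilon$, the closures of the $V_i$ are disjoint and miss the real axis, and $g_{\alpha_i}\circ s_i$ is bounded away from zero on $V_i$. Put

$$\Omega=\mathbb D\setminus\bigcup_iC_i,\qquad\Omega_\alpha=\{|\zeta|<R\}\setminus\bigcup_{i:\,\alpha_i=\alpha}s_i(C_i).$$

Let $\mathcal X$ be the space of matrices $\delta$ whose entry $\delta_\alpha$ is a bounded real holomorphic function on $\Omega_\alpha$ vanishing at $0$. Let $\mathcal Y$ be the space of bounded real holomorphic functions on $\Omega$ vanishing at $0$. Both are real Banach spaces in the supremum norm.

The map $\Phi(\delta)=f_{q^0+\delta}-f$ is a continuous polynomial map from $\mathcal X$ to $\mathcal Y$. Its derivative at $0$ is

$$(\mathcal L\delta)(\zeta^P)=\sum_{j=0}^{P-1}\sum_\alpha g_\alpha(\omega^j\zeta)\,\delta_\alpha(\omega^j\zeta).$$

*Step 2: $\mathcal L$ is surjective.* Let $\eta\in\mathcal Y$. It suffices to solve $\mathcal L\delta=\eta$ without requiring $\delta$ to be real, and then to symmetrize.

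Take smooth functions $\phi_i$ on $\mathbb C$ that equal one within distance $2\epsilon$ of $\gamma_i$ and vanish beyond distance $5\epsilon/2$. Set

$$\beta_{\alpha_i}(s_i(w))=\frac{\phi_i(w)\,\eta(w)}{g_{\alpha_i}(s_i(w))},\qquad w\in V_i\setminus C_i,$$

and let all other values of $\beta$ be zero. Each $\beta_\alpha$ is smooth and bounded on $\Omega_\alpha$, and $\mathcal L\beta=\sum_i\phi_i\eta$.

The function $\bar\partial\beta_\alpha$ is bounded and vanishes near the removed sets, so it extends smoothly by zero to $|\zeta|<R$. Its Cauchy transform, minus a constant, is a bounded function $\beta'_\alpha$ on this disc with $\bar\partial\beta'_\alpha=\bar\partial\beta_\alpha$ and $\beta'_\alpha(0)=0$. Thus $\delta^1=\beta-\beta'$ has bounded holomorphic entries on the sets $\Omega_\alpha$, and $\delta^1(0)=0$. On $\Omega$,

$$\eta_1:=\eta-\mathcal L\delta^1=\Big(1-\sum_i\phi_i\Big)\eta+\mathcal L\beta'.$$

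Where $\mathrm{dist}(w,\gamma_i)<2\epsilon$, the first term vanishes and $\beta'$ is holomorphic at all $P$-th roots of $w$. This includes the points of $C_i$. Hence $\eta_1$ extends to a bounded holomorphic function on $\mathbb D$, with $\eta_1(0)=0$.

As $\delta$ ranges over the complex polynomial matrices vanishing at $0$, the polynomials $w^{-1}\mathcal L\delta$ form an ideal of $\mathbb C[w]$. This ideal contains $f$, because Euler's identity gives $\mathcal L(\zeta^Pq^0)=\nu wf$. For each $i$, it also contains a polynomial that is nonzero at $w_i$, by interpolation and $g(\zeta_i)\ne0$. Its generator $h=w^{-1}\mathcal L\delta^0$ therefore has no zeros in $\overline{\mathbb D}$. The function

$$\delta^2(\zeta)=\delta^0(\zeta)\,\frac{\eta_1(\zeta^P)}{\zeta^Ph(\zeta^P)}$$

is bounded and holomorphic on $|\zeta|<R$, vanishes at $0$, and satisfies $\mathcal L\delta^2=\eta_1$. So $\mathcal L(\delta^1+\delta^2)=\eta$.

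*Step 3: a zero-free target.* Write $f=f_1\prod_i(1-w/w_i)^{k_i}$, where $f_1$ has no zeros in a disc slightly larger than $\mathbb D$. The factor $f_1$ has a logarithm on that disc. Each factor $1-w/w_i$ has a logarithm on the simply connected set $\mathbb C\setminus\gamma_i$, which contains $\overline\Omega$. Choose all the branches to vanish at $0$. Their weighted sum is a real logarithm of $f$.

By Runge's theorem [10], each of these logarithms is a uniform limit of polynomials on $\overline\Omega$. Hence there are real polynomials $\psi$ with $\psi(0)=0$ for which $e^\psi-f$ is arbitrarily small in $\mathcal Y$. By Step 2 and Graves' theorem, there are an arbitrarily small $\delta\in\mathcal X$ and such a $\psi$ for which $q=q^0+\delta$ satisfies

$$f_q=e^\psi\quad\text{on }\Omega.\tag{8}$$

*Step 4: filling the channels.* Let $w\in V_i$. All the $Pm^2$ values of $q$ in (6) are defined and holomorphic on the whole of $V_i$, with the single exception of $q_{\alpha_i}(s_i(w))$. By item 1 of Lemma 3,

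$$f_q(w)=\tilde g(w)\,q_{\alpha_i}(s_i(w))+\tilde h(w),$$

where $\tilde g$ and $\tilde h$ do not involve the exceptional value, and so are holomorphic on $V_i$. Moreover, $\tilde g=g_{\alpha_i}\circ s_i+O(\|\delta\|)$ uniformly on $V_i$. Thus $\tilde g$ has no zeros there when $\delta$ is small. Define

$$q_{\alpha_i}(s_i(w))=\frac{e^{\psi(w)}-\tilde h(w)}{\tilde g(w)},\qquad w\in V_i.$$

By (8), this agrees with the previous definition on $V_i\setminus C_i$. It extends $q$ holomorphically to $|\zeta|<R$, with $f_q=e^\psi$ on all of $\mathbb D$. The extension is real because it is real near $0$. ∎

### C. Existence of a stable op-UIE

**Theorem 1 (Periodic insertion).** Let Assumptions 1 and 2 hold, and let the schedule be periodic.

1. For any estimator that uses only the outputs and the known entries, some trajectory has $\limsup_t\|e_t\|^{1/t}\ge\rho_*$. If $\rho_*\ge1$, the error fails to converge to zero on some trajectory.
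2. For every $\rho>\rho_*$ and every sufficiently large $N$, there is a $G\in H^g$ for which (4) has rate less than $\rho$.

In particular, a stable op-UIE exists for some window if and only if $\rho_*<1$. This holds if and only if some estimator recovers every input asymptotically.

*Proof.* By observability of $(K,Z)$, there is a $\xi\in\mathcal N$ such that $v_t=KZ^t\xi$ satisfies $\limsup_t\|v_t\|^{1/t}=\rho_*$, and $v_t\not\to0$ if $\rho_*\ge1$. The trajectories $(u,y)=(v,0)$ and $(0,0)$ supply the same information. At each time, an estimator errs by at least $\|v_t\|/2$ on one of them. This proves item 1.

Item 2 is trivial if all entries are known. Otherwise, choose $R>1/\rho$ with $R\rho_*<1$, and take $q$ from Lemma 5. Its Taylor polynomials are real and converge uniformly on $|\zeta|\le1/\rho$. For one of them, $f_q$ therefore has no zeros in $|w|\le\rho^{-P}$. Lemmas 1 and 2 supply $G$ for all large $N$, and Lemma 3 bounds the rate. ∎

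**Remark 1.** The condition can be checked from data. Choose $X$ such that $YX=0$ and the columns of $UX$ form a basis of $U\,\mathrm{Null}(Y)$. In these coordinates, $K$ is the first block row of $UX$. The matrix $Z$ is the unique solution of $UXZ=U'X$, where $U'$ consists of block rows $2,\dots,N+1$ of the input Hankel matrix. Then $\rho_*<1$ if and only if

$$\mathrm{rank}\begin{bmatrix}Z^P-\lambda I\\ \Gamma_0K\\ \vdots\\ \Gamma_{P-1}KZ^{P-1}\end{bmatrix}=n_z\quad\text{for all }|\lambda|\ge1.\tag{9}$$

For $\Gamma_t=0$, this is the minimum-phase condition of [4].

**Remark 2.** The proof uses only the observability of $(K,Z)$. Replacing this pair by $(C,A)$ gives the same criterion for the output predictors of [6], with several outputs and any periodic sampling pattern.

## IV. ADDITIONAL INSERTIONS

In practice, scheduled information is supplemented by unscheduled information. Call an op-UIE **tolerant** for $\Gamma$ if it is stable for every schedule $\Gamma'$, periodic or not, with $\Gamma'_t\ge\Gamma_t$ for all $t$.

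A *block schedule* has $\Gamma_t=\Gamma_0$ for $(t\bmod P)<\ell$ and $\Gamma_t=0$ otherwise, where $1\le\ell\le P$. Nightly closure is an example. The case $\Gamma_0=0$ is allowed. The following design builds on the extended-order idea of [6].

**Theorem 2 (Block schedules).** Under Assumptions 1 and 2, every block schedule with $\rho_*<1$ admits a tolerant op-UIE for all sufficiently large $N$.

*Proof.* Write $Z=\mathrm{diag}(Z_u,Z_s)$ and $K=[K_u\ K_s]$, where $Z_s$ is Schur and the eigenvalues of $Z_u$ have modulus at least one. Put $N_1=\ell+Pn_z$ and

$$\mathcal K=\{jP+i\mid0\le j\le n_z,\ 1\le i\le\ell\}.$$

The times $N_1-k$, $k\in\mathcal K$, are the block times of the first $n_z+1$ periods. By the Cayley–Hamilton theorem and $\rho_*<1$, the matrices $\Gamma_0K_uZ_u^{N_1-k}$ have no common nonzero null vector. We can therefore solve

$$K_uZ_u^{N_1}=\sum_{k\in\mathcal K}\Theta^1_kK_uZ_u^{N_1-k},\qquad\Theta^1_k=\Theta^1_k\Gamma_0.\tag{10}$$

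Set $\Theta^1_k=0$ for $k\notin\mathcal K$. For $N\ge N_1$, the residual of $\Theta^1$ in (2) has the form $[0\ \ \Xi Z_s^{N-N_1}]$ with $\Xi$ fixed. Let $\mathcal O$ stack $K,KZ,\dots,KZ^{n_z-1}$, and put

$$[\Theta^2_N\ \cdots\ \Theta^2_{N-n_z+1}]=[0\ \ \Xi Z_s^{N-N_1}]\,\mathcal O^+,\tag{11}$$

with all other $\Theta^2_k=0$. Then $\Theta=\Theta^1+\Theta^2$ satisfies (2), and $\Theta^2\to0$ as $N\to\infty$.

Fix $\Gamma'\ge\Gamma$. On sequences indexed by $t\ge0$, equation (5) reads $e=\mathcal T_1e+\mathcal T_2e+e^0$. Here $\mathcal T_i$ is the strictly causal operator associated with $\Theta^i$, and $e^0$ has finite support.

The sequence $\Gamma_0\mathcal T_1e$ vanishes at the phases below $\ell$. At a phase $\theta\ge\ell$, it depends only on $\Gamma_0e$ at the phases $\theta-\ell,\dots,\theta-1$. By induction, $\Gamma_0\mathcal T_1^je$ vanishes at the phases below $\ell+j-1$. Hence $\Gamma_0\mathcal T_1^P=0$ and $\mathcal T_1^{P+1}=0$.

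With $c=\sum_k\|\Theta^1_k\|$, the inverse of $I-\mathcal T_1$ on summable sequences has norm at most $\sum_{j=0}^Pc^j$. Choose $N$ so that

$$\Big(\sum_{j=0}^Pc^j\Big)\sum_k\|\Theta^2_k\|<1.\tag{12}$$

This condition does not involve $\Gamma'$, and it makes $I-\mathcal T_1-\mathcal T_2$ invertible on summable sequences. Thus $e$ is summable. ∎

The resulting procedure is summarized in Algorithm 1.

> **Algorithm 1: Design for a block schedule**
> 1. Compute $(K,Z)$ as in Remark 1. If (9) fails, no estimator exists.
> 2. Solve (10), and increase $N$ until (11) satisfies (12).
> 3. Solve $\Theta_yY=H_u-\Theta U$, and obtain $G$ from (3) with $\Xi=[\Theta\ \Theta_y]$.
> 4. Run (4) from any initial guess, inserting every known entry.

**Remark 3.** Let $m=1$, and suppose that distinct zeros of modulus at least one have distinct $P$-th powers. Then one known sample per period satisfies (9), so Theorem 2 covers every nonempty $P$-periodic schedule after a time shift. For scalar inputs, Lemma 5 is therefore needed for stability only when such zeros alias. The next theorem shows that a tolerant design may then be impossible.

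**Theorem 3 (More information can destabilize).** Consider

$$y_t=u_t-4u_{t-1}+8u_{t-2}-8u_{t-3},\tag{13}$$

with $u_t$ known for $t\equiv0,1,3\pmod6$. A stable op-UIE exists. However, for every window and every $G\in H^g$, there is a periodic schedule $\Gamma'\ge\Gamma$ under which the rate of (4) exceeds one.

*Proof.* A stable op-UIE is exhibited in Section VI-A. Suppose that some op-UIE has rate at most one under every periodic $\Gamma'\ge\Gamma$.

Consider $e_t=\sigma_t\sum_k\Theta_ke_{t-k}$, with 6-periodic weights $\sigma_t\in[0,1]$ that vanish at the phases $0,1,3$. Let $\Psi$ be its one-period transition matrix. Replace the weights by independent Bernoulli variables with the same means. Then $\Psi^j$ is an average of transition matrices of $6j$-periodic schedules $\Gamma'\ge\Gamma$. Hence $|\mathrm{tr}\,\Psi^j|\le N$ for all $j$, which forces the spectral radius of $\Psi$ to be at most one.

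Put $b_j(\zeta)=\sum_{k\equiv j\ (\mathrm{mod}\ 6)}\Theta_k\zeta^k$. As in the proof of Lemma 3, it follows that

$$\det\big(I-\mathrm{diag}(\sigma)\,[b_{s-t}(\zeta)]_{s,t=0}^5\big)\ne0\qquad\text{for }|\zeta|<1.$$

Weight one on a single unknown phase gives $b_0\ne1$. The unknown phases $2,4,5$ contain a pair at each distance $j=1,2,3$. Putting the weights $s\in[0,1]$ and $1$ on such a pair gives

$$(1-b_0)(1-sc_j)\ne0,\qquad c_j:=b_0+\frac{b_jb_{-j}}{1-b_0}.$$

Thus $c_j$ is a holomorphic function of $w=\zeta^6$ on the unit disc that vanishes at $0$ and omits $[1,\infty)$. The function $4w/(1+w)^2$ maps the unit disc conformally onto $\mathbb C\setminus[1,\infty)$. By the Schwarz lemma, $|c_j|\le4|w|/(1-|w|)^2$. At $\zeta=1/2$, this gives $|c_j|<1/15$.

On the other hand, $p=(1-2\zeta)(1-2\zeta+4\zeta^2)$ divides $a$. With $\omega=e^{\mathrm i\pi/3}$, the polynomial $a$ therefore vanishes at $1/2$ and $\omega^{\pm1}/2$. So $a(\zeta)a(-\zeta)$ vanishes at all six points $\omega^j/2$. Averaging over these points retains the powers divisible by six, and gives

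$$(1-b_0)^2-2b_1b_5+2b_2b_4-b_3^2=0\qquad\text{at }\zeta=1/2.$$

Division by $1-b_0$ yields $1=2c_1-2c_2+c_3$. The right-hand side has modulus less than $1/3$, a contradiction. ∎

## V. RANDOM INSERTION

Let $m=1$, and let each $u_t$ be missing independently with probability $\mu\in(0,1)$. The UIE is *mean-square stable* if $\mathbb Ee_t^2\to0$ for every deterministic initial error. Put $M=\prod_i\max(1,|\lambda_i|)$, where the $\lambda_i$ are the invariant zeros counted with multiplicity.

The threshold below has the form found by Elia [13] for stabilization over an erasure channel, and the proof uses his mean-square small-gain argument. What is added is that the constrained recursion (4) attains it.

**Theorem 4 (Random insertion).** In this setting, under Assumptions 1 and 2, a mean-square stable op-UIE exists for some window if and only if $\mu M^2<1$.

*Proof.* Put $h_t=\sum_k\Theta_ke_{t-k}$ and $e_t=\mu h_t+n_t$. The $n_t$ are centered and uncorrelated, with $\mathbb En_t^2=\mu(1-\mu)\mathbb Eh_t^2$. Also, $\mathbb Ee_t^2=\mu\,\mathbb Eh_t^2$. The second moments of the state obey a finite-dimensional time-invariant recursion, so their convergence for all initial errors is equivalent to their summability.

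The means converge for all initial errors exactly when $d=1-\mu+\mu a$ has no zeros in the closed unit disc. Assume this necessary condition, and write $T=(1-a)/d=\sum_{k\ge1}T_k\zeta^k$. Then

$$\mathbb Eh_t^2=(\mathbb Eh_t)^2+\mu(1-\mu)\sum_{k=1}^tT_k^2\,\mathbb Eh_{t-k}^2.$$

Unless $a=1$, some initial error gives $h_0\ne0$. Summing over $t$ shows that mean-square stability is equivalent to $\mu(1-\mu)\|T\|_2^2<1$, where $\|\cdot\|_2$ is the $H^2$ norm. Since $W:=a/d=1-(1-\mu)T$, this is equivalent to

$$\mu\|W\|_2^2<1.\tag{14}$$

We have $W(0)=1$, and $W$ vanishes at $1/\lambda_i$ whenever $|\lambda_i|>1$, with multiplicity. Dividing by the corresponding Blaschke product gives $\|W\|_2\ge M$. This proves necessity.

Conversely, for $0<\vartheta<1$ define

$$p^\sharp=\prod_{|\lambda_i|<1}(1-\lambda_i\zeta)\prod_{|\lambda_i|\ge1}(1-\vartheta\zeta/\bar\lambda_i),\qquad W=p/p^\sharp.$$

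On the closed unit disc, $|W|\le M\big(2/(1+\vartheta)\big)^{n_z}$. If $\mu M^2<1$, choose $\vartheta$ so that $\mu\|W\|_\infty^2<1$. Then $\mu\|W\|_\infty<1$ as well, so

$$q=\frac{1-\mu}{p^\sharp(1-\mu W)}$$

is real and holomorphic near the closed unit disc, with $q(0)=1$. For $a=qp$, the function $d=(1-\mu)/(1-\mu W)$ has no zeros there, and $a/d=W$ satisfies (14). Both properties persist when $q$ is replaced by a Taylor polynomial of high degree. Lemmas 1 and 2 complete the proof. ∎

## VI. EXAMPLES

### A. A periodic schedule

The zeros of (13) are $2$ and $2e^{\pm\mathrm i\pi/3}$, so no stable UIE exists without known inputs. With the schedule of Theorem 3, take $N=5$ and $q=1+\frac{11}8\zeta+\frac34\zeta^2$. Then

$$(\Theta_1,\dots,\Theta_5)=\Big(\tfrac{21}8,\,-\tfrac{13}4,\,0,\,5,\,6\Big).$$

After the first period, the errors at the unknown phases obey

$$e_{6k+2}=5e_{6k-2},\qquad e_{6k+4}=-\tfrac{13}4e_{6k+2}+6e_{6k-1},\qquad e_{6k+5}=\tfrac{21}8e_{6k+4}.$$

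Hence $e_{6k+4}=\big(-\frac{65}4+\frac{63}4\big)e_{6k-2}=-\frac12e_{6k-2}$, and the UIE is stable.

If $u_{6k+2}$ is also inserted, the first term disappears and the error is multiplied by $63/4$ in every period. Stability came from a cancellation between two errors, and correcting one of them destroys it. By Theorem 3, every stable op-UIE for this plant and schedule is destabilized by some additional insertions.

### B. A random schedule

Consider $y_t=u_t-5u_{t-1}+6u_{t-2}$, with zeros $2$ and $3$. By Theorem 4, a mean-square stable op-UIE exists exactly when $\mu<1/36$.

Any two known samples determine the zero dynamics, because $2^s3^t\ne3^s2^t$ for $s\ne t$. A time-varying estimator can therefore run the inverse system from a fixed guess until the second known sample, and be exact afterwards. Its mean-square error is $O\big((t+2)(9\mu)^t\big)$, which tends to zero for $\mu<1/9$. The equivalence in Theorem 1 thus does not extend to mean-square stability under random schedules.

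## VII. CONCLUSIONS

This work analyzes the insertion of known inputs into a data-driven op-UIE built from noise-free data. For every periodic schedule, a suitable window and generalized inverse approach the best convergence rate of any estimator. Block schedules admit an explicit design that tolerates further insertions, while some other schedules admit none. For a scalar input under independent random insertion, the mean-square threshold is set by the product of the moduli of the unstable zeros. A bound on the window in Theorem 1, finite-time convergence whenever $\rho_*=0$, and the effect of noise remain for future work.
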